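# The Limit Root of the Driml–Nedoma Procedure under Associated Noise

Claude

*Autonomous unpublished manuscript*

Sorour proved that the Driml–Nedoma procedure approaches the set of roots of a continuous regression function. We show that a repelling root, however degenerate, is almost surely not the limit. The noise is assumed stationary and associated, with two moment conditions on its time integrals and a Lipschitz dependence on $x$ that averages out at a polynomial rate. Long memory is allowed, and no mixing or martingale structure is required. For additive Gaussian noise with nonnegative covariance no rate is needed, and for locally Lipschitz regression functions we also treat attracting and semistable roots.

## 1. INTRODUCTION

The continuous Robbins–Monro procedure of Driml and Nedoma [6] was extended by Sorour [19] to the equation

$$\frac{dX(t)}{dt}=-a(t)\,[r(X(t))+\zeta(t,X(t))],\qquad a(t)=\min(1,1/t).\tag{1.1}$$

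In his main theorem $r$ is continuous, has finitely many roots and satisfies a sign condition at infinity. The noise $\zeta(t,x)$ lies between two processes whose time averages tend to zero. The conclusion is that $X(t)$ approaches the set of roots. Convergence results of this kind now belong to the ODE method [3, 9]. They do not say which roots can be reached.

Unstable roots have been excluded by Pemantle [14], Brandière and Duflo [4], Tarrès [20], and Raimond and Tarrès [18]. The last two papers need only a sign condition at a repelling root, and [18] includes continuous time. All four require the accumulated noise to be a martingale up to a small remainder. The pathwise results [11, 17] use stable manifolds, so they need a linearly unstable direction, and they concern almost every starting point. For long-range dependent noise, convergence and rates are studied in [1, 5]. We know of no earlier theorem that excludes degenerate repelling roots under such noise.

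Theorem 5.1, our main result, does so for every starting point and for merely continuous $r$. It applies to stationary associated noise satisfying conditions C 1–C 3 below. These conditions are not among those of [19], and Example 5.1 shows that association cannot simply be omitted. Theorem 4.1 is a routine localization of Sorour's theorem, included so that convergence is available for our noises. Theorem 6.1 describes the possible limits under positively correlated additive Gaussian noise.

The proof counts the times after which the integrated noise does not return to its current level. Association shows that these times cannot systematically occur while $X$ is on the wrong side of the root. Estimating persistence by an expected maximum is a known device, see [2]. Bounding covariances by monotone domination is due to Newman [12].

## 2. ASSUMPTIONS AND NOTATION

Throughout we assume:

- (i) $r:\mathbb R\to\mathbb R$ is continuous, and $\Theta$ is its set of roots;
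- (ii) $\zeta(t,x)$, $t\ge0$, $x\in\mathbb R$, has jointly continuous sample functions;
- (iii) $X$ solves (1.1) with a nonrandom initial value $x_0$.

We write $\|\cdot\|$ for the norm of $L^2(P)$, and $M(g)=\lim_{t\to\infty}t^{-1}\int_0^tg$ when this limit exists and is finite.

Put $H=-\zeta$. A random variable is *increasing* if it is a Borel functional of $H$ that is nondecreasing for the pointwise order on a set of full measure. An event is increasing if its indicator is.

Solutions of (1.1) need not be unique. In Sections 5 and 6, $X$ denotes the largest solution. In the absence of explosion, $X(t)$ is then upper semicontinuous in $H$ and increasing, by the standard continuity and comparison theorems [8, Chapters II–III].

## 3. CONDITIONS AND PRELIMINARY LEMMAS

*Conditions on the regression function*

**A 1:** $\limsup_{x\to-\infty}r(x)<0<\liminf_{x\to\infty}r(x)$.

**A 2** (at a root $\theta$): $(x-\theta)r(x)\le0$ in a neighbourhood of $\theta$. Such a root is called *repelling*.

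*Pathwise conditions on the noise*

These are to hold almost surely, and the objects in them may depend on the sample point.

**B 1:** For each $x$ and $\varepsilon>0$ there are a neighbourhood $U$ of $x$ and continuous $h_1,h_2$ with $|M(h_i)|\le\varepsilon$ such that $h_1(t)\le\zeta(t,y)\le h_2(t)$ for all $t$ and all $y\in U$.

**B 2:** There are $b>0$ and continuous $g_1,g_2$ with $M(g_i)>0$ such that $r(x)+\zeta(t,x)\ge g_1(t)$ for $x\ge b$, and $r(x)+\zeta(t,x)\le-g_2(t)$ for $x\le-b$.

*Probabilistic conditions on the noise*

**C 1:** $\zeta$ is strictly stationary in $t$, square integrable and associated [7]. Association means that any two bounded nondecreasing functions of finitely many values of $\zeta$ have nonnegative covariance.

For a given root $\theta$ put

$$h(t)=H(t,\theta),\quad S(u,w)=\int_u^wh,\quad s(t)=\|S(0,t)\|,\quad \sigma(t)=s(t)/t .$$

**C 2** (at $\theta$): $Eh(0)=0<\|h(0)\|$, and there are $\alpha,\kappa>0$ such that, for large $t$,

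$$s(t)^2=O(t^{2-\alpha}),\qquad E|S(0,t)|\ge\kappa\, s(t).$$

**C 3** (at $\theta$): For some $\rho_0>0$, the Lipschitz constant $\Lambda(t)$ of $\zeta(t,\cdot)$ on $[\theta-\rho_0,\theta+\rho_0]$ is square integrable. Moreover, for some $\gamma>0$, almost surely

$$\sup_{0<|y|\le\rho_0}\frac1{|y|}\Big|\int_0^t[\zeta(u,\theta+y)-\zeta(u,\theta)]\,du\Big|=O(t^{1-\gamma}).$$

**Remark 3.1.** The hypotheses of Sorour's Theorem 4.1 imply B 1 and B 2.

Gaussian fields with nonnegative covariance are associated [16]. So are nondecreasing functions of independent or associated variables [7].

The last inequality in C 2 holds if $h$ is Gaussian. It holds by Hölder's inequality if $ES(0,t)^4=O(s(t)^4)$. Under C 1 it also holds if the covariance of $h$ is integrable, since $S(0,t)/s(t)$ is then asymptotically standard normal [12].

**Remark 3.2.** Let $\zeta(t,x)=\sum_{j=1}^N f_j(x)\zeta_j(t)$ with $f_j\ge0$ locally Lipschitz. Suppose that $(\zeta_j)$ is a continuous, centred, square integrable, stationary and associated vector process with $\operatorname{Var}\int_0^t\zeta_j=O(t^{2-\alpha})$.

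Then C 1 holds. Condition C 3 holds for $\gamma<\alpha/2$, by (3.3) below and the Borel–Cantelli lemma along $t=2^n$. The ergodic theorem gives B 1. It also gives B 2 if the $f_j$ are bounded and $r(x)\to\pm\infty$ as $x\to\pm\infty$.

The first lemma is that of Driml and Nedoma, see [19, Lemma 3.1].

**Lemma 3.1.** If $g$ is continuous and $0<\eta<m=M(g)$, then for all sufficiently large $u$ and all $w\ge u$,

$$\int_u^wa(z)g(z)\,dz\ge-2\eta+(m-\eta)\ln(w/u).$$

**Lemma 3.2.** Let C 1 hold.

(a) Square integrable increasing variables have nonnegative covariance. In particular, if $\xi$, $G$ and $Z-G$ are such variables, then

$$0\le\operatorname{Cov}(\xi,G)\le\operatorname{Cov}(\xi,Z).\tag{3.1}$$

(b) Let $A$ be an event determined by the noise, and let $\delta>0$. There are a variable $\psi\in[0,1]$ with $\|\psi-1_A\|<\delta$ and an increasing $\xi\in L^2$ such that

$$E(\psi FG)\ge E(\psi F)\,EG-|\operatorname{Cov}(\xi,G)|\tag{3.2}$$

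whenever $0\le F\le1$, $G\in L^2$, and $F,G$ are both increasing or both decreasing.

*Proof.* (a) This extension of the definition is standard, cf. [10]. The field $H$ is associated. Interpolation on finite grids gives the assertion for bounded continuous increasing functionals.

Let $K$ be a compact set of fields, and let $K^\uparrow$ be the closed set of fields dominating a member of $K$. For a translation invariant metric of locally uniform convergence, the functionals $(1-n\operatorname{dist}(\cdot,K^\uparrow))^+$ are continuous and increasing, and they tend to $1_{K^\uparrow}$. Inner regularity now gives the assertion for increasing events. Integration over level sets gives the general case.

(b) Choose $\psi=\Psi(H(t_1,x_1),\dots,H(t_k,x_k))$ within $\delta$ of $1_A$, where $0\le\Psi\le1$ and $\Psi$ is $L$-Lipschitz in each variable. Put $\xi=L\sum_iH(t_i,x_i)$.

Let $F$ be increasing, and use primes for values at a larger field. Then

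$$\psi'F'-\psi F=\psi'(F'-F)+F(\psi'-\psi)\ge-(\xi'-\xi).$$

So $\psi F+\xi$ is increasing, and (a) gives (3.2). If $F$ is decreasing, then $\psi F-\xi$ is decreasing and the same argument applies. ∎

**Lemma 3.3.** Let C 1 hold and $Eh(0)=0<\|h(0)\|$. For a nonrandom continuous $p\ge0$, let $R$ be the oscillation of $w\mapsto\int_t^wph$ on $[t,T]$. Then

$$\|R\|\le2\Big\|\int_t^Tph\Big\|.\tag{3.3}$$

The function $s$ is nondecreasing, tends to infinity, and satisfies

$$\sqrt m\,s(t)\le s(mt)\le m\,s(t),\qquad m=1,2,\dots\tag{3.4}$$

*Proof.* Newman and Wright [13] proved that partial sums of centred, square integrable, associated variables satisfy $E(\max_{i\le n}S_i)^2\le ES_n^2$. Apply this to the integrals of $ph$ and of $-ph$ over finer and finer partitions to get (3.3).

The covariance function $C$ of $h$ is continuous and nonnegative, with $C(0)>0$. Hence $s^2$ is positive and superadditive, while $s$ is subadditive. This gives the remaining assertions. ∎

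**Lemma 3.4.** In the setting of Lemma 3.3, let $\sigma(t)\to0$. Let $Z_n=\int p_nh$, where $p_n\ge0$ is nonrandom, nonincreasing on an interval and zero elsewhere. On an unbounded interval the integral is assumed to converge in $L^2$. If $\|Z_n\|$ is bounded and $\sup p_n\to0$, then $\operatorname{Cov}(\xi,Z_n)\to0$ for every $\xi\in L^2$.

*Proof.* Since $\int|p_n(z+w)-p_n(z)|\,dz\le2w\sup p_n$, we have

$$|\operatorname{Cov}(h(u+w)-h(u),Z_n)|\le2wC(0)\sup p_n .$$

Averaging over $w\in[0,b]$ gives

$$|\operatorname{Cov}(h(u),Z_n)|\le\sigma(b)\|Z_n\|+bC(0)\sup p_n .$$

Let $n\to\infty$ and then $b\to\infty$. This proves the claim for $\xi=h(u)$. That suffices, because $(Z_n)$ is a bounded sequence in the closed linear span of the $h(u)$. ∎

## 4. ALMOST SURE CONVERGENCE TO A ROOT

**Theorem 4.1.** Let B 1 and B 2 hold. Almost surely, every solution of (1.1) exists for all $t\ge0$, is bounded, and satisfies $[\liminf X(t),\limsup X(t)]\subset\Theta$. If $\Theta$ has empty interior, $X(t)$ converges to a root.

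*Proof.* We use the crossing argument of [6, 19]. By B 2,

$$X(t)\le\max(b,x_0)+\sup_{u\le w}\Big(-\int_u^wag_1\Big),$$

which is finite by Lemma 3.1. The lower bound is analogous.

Let $r(x)>0$. By B 1 there is an interval $U$ around $x$ on which $r+\zeta\ge g(t)$, where $M(g)=m>0$. If $0<\eta<m$, $u$ is large and $X$ stays in $U$ during $[u,w]$, then

$$X(w)-X(u)\le2\eta-(m-\eta)\ln(w/u).\tag{4.1}$$

Thus $X$ cannot converge to $x$. Nor can it cross a given subinterval of $U$ upwards at arbitrarily late times. So $x$ is not an interior point of $[\liminf X,\limsup X]$. The case $r(x)<0$ is symmetric. Since $\Theta$ is closed, the theorem follows. ∎

## 5. ALMOST SURE AVOIDANCE OF REPELLING ROOTS

We translate the root under consideration to $\theta=0$. Condition B 2 serves here only to exclude explosion. We shrink $\rho_0$ so that A 2 holds for $|x|\le\rho_0$.

Let $\underline g,\overline g$ be continuous processes on $[t,T]$ whose values are increasing variables, bounded in $L^2$. Define

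$$L^+(u)=\underline g(u)^+\,1\Big\{\int_u^w\underline g\ge0\ \text{ for all }w\in[u,T]\Big\},$$

$$L^-(u)=\overline g(u)^-\,1\Big\{\int_u^w\overline g\le0\ \text{ for all }w\in[u,T]\Big\},$$

$$Q=Q^++Q^-=\int_t^T1\{X(u)\ge0\}L^+(u)\,du+\int_t^T1\{X(u)<0\}L^-(u)\,du .$$

Here $y^\pm=\max(\pm y,0)$. The variable $L^+(u)$ is increasing and $L^-(u)$ is decreasing. Moreover,

$$\int_u^TL^+=\max_{u\le w\le T}\int_w^T\underline g,\qquad \int_u^TL^-=\max_{u\le w\le T}\Big(-\int_w^T\overline g\Big).\tag{5.1}$$

To see this, let $\Phi$ be a primitive of $\underline g$ and put $\phi(u)=\min_{[u,T]}\Phi$. The function $\phi$ is Lipschitz and locally constant on $\{\phi<\Phi\}$. Almost everywhere on $\{\phi=\Phi\}$ we have $\phi'=\underline g\ge0$. Hence $\phi'=L^+$ almost everywhere, which gives the first identity. The second is symmetric.

**Lemma 5.1.** Let B 2 and C 1 hold, and let $A$ be an event determined by the noise. Consider a sequence of the constructions above and numbers $s_n>0$, $c>0$ such that

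1. $\int\min(EL_n^+(u),EL_n^-(u))\,du\ge cs_n$;
2. $\|Q_n\|\le4s_n$;
3. $\operatorname{Cov}\big(\xi,\int(\underline g_n+\overline g_n)\big)=o(s_n)$ for every $\xi\in L^2$;
4. $1_AQ_n/s_n\to0$ in probability.

Then $P(A)=0$.

*Proof.* Take $\delta,\psi,\xi$ as in Lemma 3.2, and omit the index $n$. By (5.1), the variables

$$\int_t^T(\underline g-L^+)=\min_w\int_t^w\underline g,\qquad \int_t^T(\overline g+L^-)=\max_w\int_t^w\overline g$$

are increasing. Since $\operatorname{Cov}(\xi,L^+(u))\ge0\ge\operatorname{Cov}(\xi,L^-(u))$, inequality (3.1) yields

$$\int_t^T\big(|\operatorname{Cov}(\xi,L^+(u))|+|\operatorname{Cov}(\xi,L^-(u))|\big)\,du\le\operatorname{Cov}\Big(\xi,\int_t^T(\underline g+\overline g)\Big)=o(s_n).$$

Apply (3.2) to the increasing pair $1\{X(u)\ge0\}$, $L^+(u)$ and to the decreasing pair $1\{X(u)<0\}$, $L^-(u)$. The two indicators add up to one. Adding and integrating therefore gives

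$$E(\psi Q)\ge cs_nE\psi-o(s_n).$$

On the other hand, 2 and 4 imply $E(1_AQ)=o(s_n)$, so $E(\psi Q)\le4\delta s_n+o(s_n)$. Thus $c(P(A)-\delta)\le4\delta$ for every $\delta>0$. ∎

By the ergodic theorem $M(\Lambda)$ exists almost surely under C 1 and C 3. For $\lambda\ge1$ put

$$A_\lambda=\{X(t)\to0,\ M(\Lambda)\le\lambda\}.$$

**Lemma 5.2.** Let A 2, B 2 and C 1–C 3 hold. There are nonrandom $T_n\to\infty$ such that $1_{A_\lambda}X(T_n)/\sigma(T_n)\to0$ in probability.

*Proof.* Put $\beta=\alpha/4$. The function $t^\beta\sigma(t)$ tends to zero, so it attains its maximum over $[n,\infty)$ at some $T=T_n$. Then

$$\sigma(t)\le\sigma(T)(t/T)^{-\beta},\qquad t\ge T.\tag{5.2}$$

Fix $\varepsilon>0$, and let $n$ be so large that $y_0=\varepsilon\sigma(T)\le\rho_0$. Put $q=e^{1/(4\lambda)}<2$, $t_j=q^jT$, and

$$d_j=\frac1{t_j}\max_{t_j\le u\le w\le t_{j+1}}(-S(u,w)),\qquad D=\sum_{j\ge0}d_j,$$

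$$\eta_j=\sup_{0<|y|\le\rho_0}\ \max_{t_j\le u\le w\le t_{j+1}}\frac1{|y|}\Big|\int_u^w\frac{H(z,y)-h(z)}z\,dz\Big| .$$

By (3.3) and (5.2),

$$\|d_j\|\le2\sigma(T)q^{-j\beta}.\tag{5.3}$$

Let $\Gamma_n$ be the event that $\sum_j\eta_j\le1/8$ and $\int_{t_j}^{t_{j+1}}\Lambda(z)z^{-1}dz\le1/2$ for all $j$. Integration by parts shows that $\eta_j=O(t_j^{-\gamma})$ almost surely. It also shows that $\int_t^{qt}\Lambda(z)z^{-1}dz\to M(\Lambda)\ln q$. Hence $P(A_\lambda\setminus\Gamma_n)\to0$.

*Step 1. On $\Gamma_n\cap\{X(T)\ge y_0,\ D\le y_0/4\}$ we have $X(t)\ge y_0/4$ for all $t\ge T$.*

Define $y_{j+1}=y_j-2\eta_jy_0-2d_j$. All these numbers lie in $[y_0/4,y_0]$. We show by induction that $X\ge y_{j+1}$ on $[t_j,t_{j+1}]$.

Suppose that $X(t_j)\ge y_j$ and that this fails. Then there are $\Delta\in(y_j-y_{j+1},y_j)$ and $[u,w]\subset[t_j,t_{j+1}]$ on which $X$ passes from $y_j$ to $y_j-\Delta$, staying between these levels. On this time interval $-r(X)\ge0$ and $|H(z,X)-H(z,y_j)|\le\Lambda(z)\Delta$. The second mean value theorem gives $\int_u^wh(z)z^{-1}dz\ge-d_j$. Integrating (1.1), we get

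$$-\Delta\ge-d_j-\eta_jy_0-\Delta/2 .$$

This says $\Delta\le y_j-y_{j+1}$, a contradiction.

*Step 2. The increasing variable $G=(1-4D/y_0)^+$ satisfies $EG\ge c>0$ for large $n$, with $c$ independent of $n$.*

Choose $j_0\ge1$ with $2\sum_{j\ge j_0}q^{-j\beta}\le\varepsilon/32$. By (5.3), the increasing event $\{\sum_{j\ge j_0}d_j\le y_0/16\}$ has probability at least $1/2$.

Put $b=6/\kappa$ and choose an integer $m$ with $2j_0b/\sqrt m\le\varepsilon/16$. Cover $[T,t_{j_0}]$ by $N=\lceil m(q^{j_0}-1)\rceil$ consecutive intervals of length $T/m$. For each of them consider the increasing event that

- the integral of $h$ over the interval is nonnegative, and
- the integral of $h$ over every subinterval is at least $-b\,s(T/m)$.

The first requirement has probability at least $\kappa^2/4$, by C 2 and the Schwarz inequality. The second fails with probability at most $4/b^2$, by (3.3). So the event has probability at least $\kappa^2/8$.

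If all $N$ events occur, then (3.4) gives $d_j\le2b\sigma(T)/\sqrt m$ for $j<j_0$, and so $\sum_{j<j_0}d_j\le y_0/16$. By association,

$$P(D\le y_0/8)\ge\tfrac12(\kappa^2/8)^N .$$

Since $G\ge1/2$ on this event, Step 2 follows.

*Step 3. Conclusion.*

Take $\delta,\psi,\xi$ from Lemma 3.2 for the event $A_\lambda$. Put $Z=\sum_jS(t_j,t_{j+1})/t_j$. The variable

$$Z+D=\sum_jt_j^{-1}\max_{t_j\le u\le w\le t_{j+1}}\,[S(t_j,u)+S(w,t_{j+1})]$$

is increasing, and therefore so is $4Z/y_0-G$. By (5.2), $Z/\sigma(T)$ is bounded in $L^2$, and its weight function is at most $1/s(T)$. Thus (3.1) and Lemma 3.4 give $\operatorname{Cov}(\xi,G)\to0$.

Let $F=1\{X(T)\ge y_0\}$. By Step 1, $FG=0$ on $A_\lambda\cap\Gamma_n$. Hence (3.2) gives

$$cE(\psi F)\le E(\psi FG)+o(1)\le\delta+o(1).$$

It follows that $\limsup_n E(1_{A_\lambda}F)\le\delta(1+1/c)$. The constant $c$ does not depend on $\delta$, so $P(A_\lambda\cap\{X(T)\ge y_0\})\to0$. Reversing all signs treats $\{X(T)\le-y_0\}$. ∎

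**Theorem 5.1.** Let B 2 and C 1 hold, and let $\theta$ be a root at which A 2, C 2 and C 3 hold. Then, for every $x_0$,

$$P\big(X(t)\to\theta\big)=0 .$$

*Proof.* It suffices to show that $P(A_\lambda)=0$ for each $\lambda$. Take $T_n$ from Lemma 5.2. Choose integers $m_n\to\infty$ so slowly that $\tau_n=T_n/m_n\to\infty$ and $1_{A_\lambda}m_nX(T_n)/\sigma(T_n)\to0$ in probability. Put $s_n=s(\tau_n)$. By (3.4),

$$1_{A_\lambda}T_nX(T_n)/s_n\to0\quad\text{in probability}.\tag{5.4}$$

We omit the index on $T,\tau,m$, and put $\rho=\sqrt m\,s_n/T$. Then $\rho\le\sigma(T)\to0$ and $\rho\tau=o(s_n)$. We apply Lemma 5.1 on $[T-\tau,T]$ with

$$\underline g(z)=\min_{|x|\le\rho}H(z,x),\qquad \overline g(z)=\max_{|x|\le\rho}H(z,x).$$

These processes are stationary, their values are increasing, and $\underline g\le h\le\overline g$. By C 3,

$$\Big\|\int_{T-\tau}^T(\overline g-\underline g)\Big\|\le2\rho\tau\|\Lambda(0)\|=o(s_n).\tag{5.5}$$

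*Hypothesis 1.* By stationarity, $\ell(w)=EL^+(T-w)$ is nonincreasing in $w$. Fix an integer $k$ with $2/\sqrt k\le\kappa/8$. From (5.1), (5.5) and C 2,

$$\int_0^\tau\ell\ge E\Big(\int_{T-\tau}^T\underline g\Big)^+\ge\frac{\kappa s_n}2-o(s_n).$$

From (5.1), $\underline g\le h$ and Lemma 3.3,

$$\int_0^{\tau/k}\ell\le2s(\tau/k)\le\frac{\kappa s_n}8 .$$

For large $n$ it follows that $\ell(\tau/k)\ge\kappa s_n/(4\tau)$, so this bound holds throughout $[0,\tau/k]$. The same argument applies to $L^-$. Hypothesis 1 therefore holds with $c=\kappa/(4k)$.

*Hypothesis 2.* Let $R$ be the oscillation of $S(T-\tau,\cdot)$ on $[T-\tau,T]$. By (5.1), $Q\le2R$, and by (3.3), $\|R\|\le2s_n$.

*Hypothesis 3.* This follows from (5.5) and Lemma 3.4, applied to $S(T-\tau,T)/s_n$.

*Hypothesis 4.* The event $\{R/(T-\tau)\le\rho/2\}$ has probability tending to one. In view of (5.4), it suffices to show that $Q\le T|X(T)|$ on this event.

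Let $u$ be a time with $L^+(u)>0$ and $X(u)>0$. For $w\in[u,T]$ put $V(w)=\int_u^w\underline g$, so that $0\le V\le R$. Put also

$$y(w)=\int_u^w\frac{\underline g(z)}z\,dz=\frac{V(w)}w+\int_u^w\frac{V(z)}{z^2}\,dz .$$

Then $0\le V(w)/w\le y(w)\le R/u\le\rho/2$. Whenever $0<X-y<\rho/2$, we have $0<X<\rho$, and hence

$$(X-y)'(w)=\frac{-r(X(w))+H(w,X(w))-\underline g(w)}w\ge0 .$$

The difference $X-y$ is positive at $u$, so it stays positive. Since $V\ge0$, identity (5.1) now gives

$$TX(T)>V(T)=\int_u^TL^+ .$$

At a time with $L^+(u)>0$ and $X(u)=0$ we have $X'(u)>0$. Such times are isolated zeros of $X$ and contribute nothing to $Q^+$. If $Q^+>0$, we let $u$ approach the infimum of the times considered above and obtain $TX(T)\ge Q^+$.

Symmetrically, $TX(T)\le-Q^-$ if $Q^->0$. At most one of $Q^\pm$ is therefore positive, and $Q\le T|X(T)|$. Lemma 5.1 completes the proof. ∎

**Corollary 5.1.** Let $\Theta$ have empty interior. Let B 1, B 2 and C 1 hold, and let C 2 and C 3 hold at every repelling root. Then $X(t)$ converges almost surely to a root that is not repelling. If $r$ has finitely many roots and changes sign at each, the limit is a strict local minimum of a primitive of $r$.

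*Proof.* As $\Theta$ has empty interior, repelling roots are strict local maxima of a primitive of $r$. There are thus at most countably many. Apply Theorems 4.1 and 5.1. ∎

**Example 5.1.** Without association, Theorem 5.1 fails even for bounded additive noise with integrable covariance and a linearly unstable root.

Let $K(w)=a(w)\exp(-\int_0^wa)$ and $\mathcal Kf(u)=\int_0^\infty K(w)f(u+w)\,dw$. The function $K$ is strictly decreasing, and $K(0)=\int K=1$. Its transform $\hat K(\nu)=\int_0^\infty K(w)e^{i\nu w}dw$ has nonzero imaginary part for $\nu\ne0$, so it never vanishes.

The operator $f\mapsto\mathcal K(f-f')$ is the identity plus convolution with an integrable function. Its multiplier is $(1-i\nu)\hat K(\nu)$. By Wiener's lemma it has an inverse of the same form. Hence, for a smooth nonzero $\varphi\ge0$ supported in $[0,1/2]$, there is a smooth $p$ with $p,p'\in L^1$ and $\mathcal Kp=\varphi$. Note that $\int p=\int\varphi>0$.

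Take independent symmetric signs $\varepsilon_n$ and an independent $U$ uniform on $[0,1]$. Put

$$\zeta(t)=\sum_{n\in\mathbb Z}\varepsilon_np(t-n-U).$$

This process is stationary, continuous and bounded by $B=\sum_n\max_{[n,n+1]}|p|<\infty$. Its covariance is integrable and $s(t)^2\sim t(\int p)^2$, so $M(\zeta)=0$. Given $U$, the integral $\int_0^t\zeta$ has the form $\sum\varepsilon_nc_n$ with $\sum c_n^2\le Bt\int|p|$. Its fourth moment is therefore $O(t^2)$, and C 2 holds. Condition C 3 is trivial.

Let $r$ be Lipschitz, satisfy A 1, and equal $-x$ on $[-B,B]$. Let $x_0=0$. With probability at least $1/2$ we have $\mathcal K\zeta(0)=\sum\varepsilon_n\varphi(-n-U)=0$. On this event the solution is

$$X(t)=\exp\Big(\int_0^ta\Big)\int_t^\infty K\zeta\in[-B,B].$$

For $t\ge1$ it equals $t\int_t^\infty z^{-2}\zeta(z)\,dz$, which tends to the repelling root $0$ because $M(\zeta)=0$.

## 6. THE POSSIBLE LIMITS UNDER GAUSSIAN NOISE

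Now let $\zeta(t,x)=-h(t)$, where $h$ is a centred stationary Gaussian process with continuous paths, whose covariance satisfies

$$C\ge0,\qquad C(0)>0,\qquad M(C)=0.\tag{6.1}$$

No rate of decay is assumed. Condition C 1 holds by [16]. Also $\sigma(t)\to0$, so $M(h)=0$ by the ergodic theorem. Hence A 1 implies B 1 and B 2. For $0<\mu\le1$ put

$$J(\mu)=\int_1^\infty\!\!\int_1^\infty(uw)^{\mu-1}C(u-w)\,du\,dw .$$

**Theorem 6.1.** Let A 1 and (6.1) hold, let $\theta$ be a root, and let $x_0$ be arbitrary. Then $P(X(t)\to\theta)=0$ in each of the following cases:

(a) $\theta$ is repelling;

(b) $r\ge0$ near $\theta$, and $r(\theta+x)\ge\mu x$ for small $x>0$, where $J(\mu)=\infty$.

If $r$ is locally Lipschitz, then $P(X(t)\to\theta)>0$ in each of the following cases:

(c) $(x-\theta)r(x)>0$ for $x\ne\theta$ near $\theta$;

(d) $0<r(\theta+x)\le\mu x$ for small $x>0$, where $J(\mu)<\infty$.

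*Proof.* Take $\theta=0$.

(a) Let $A=\{X(t)\to0\}$. Choose $T_n\ge2n$ so large that $1_AnX(T_n)\to0$ in probability. We apply Lemma 5.1 on $[n,T_n]$ with

$$\underline g(z)=\overline g(z)=\frac{h(z)}z,\qquad s_n=\Big\|\int_n^{T_n}\frac{h(z)}z\,dz\Big\| .$$

Since $C\ge0$, we have $ns_n\ge s(n)/2\to\infty$. By symmetry $EL^+(u)=EL^-(u)$, so (5.1) gives hypothesis 1 with $c=(2\pi)^{-1/2}$. Hypotheses 2 and 3 follow from (3.3) and Lemma 3.4.

On $A$, for large $n$, the path stays after time $n$ in the neighbourhood given by A 2. Suppose that $L^+(u)>0$ and $X(u)>0$. Then $X(w)-\int_u^w\underline g$ is nondecreasing as long as it is positive, so $X(T_n)>\int_u^{T_n}L^+$. As in Theorem 5.1, this gives $Q\le|X(T_n)|$, and hypothesis 4 follows.

(b) Choose $\rho>0$ with $r(x)\ge\max(\mu x,0)$ for $|x|\le\rho$. It suffices to show that, for each $t_0\ge1$, the event

$$A=\{X(t)\to0,\ |X(t)|\le\rho\text{ for all }t\ge t_0\}$$

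is null. Choose $T_n\ge n>t_0$ with $1_An^\mu X(T_n)\to0$ in probability. Put $p(z)=\min(z,n)^\mu$. On $A$ we have $(pX)'\le ph/z$ for almost every $z\ge t_0$. Therefore

$$Z_n:=\int_{t_0}^{T_n}\frac{p(z)h(z)}z\,dz\ge n^\mu X(T_n)-t_0^\mu\rho\quad\text{on }A .$$

Since $J(\mu)=\infty$ and $C\ge0$, we have $\|Z_n\|\to\infty$. Hence $P(A\cap\{Z_n<-\|Z_n\|\})\to0$.

By Lemma 3.4, the standard normal variables $Z_n/\|Z_n\|$ are asymptotically uncorrelated with each $h(u)$. Being jointly Gaussian with $h$, they are asymptotically independent of any finite set of its values, and so of $A$. The same probability therefore tends to a positive multiple of $P(A)$. Thus $P(A)=0$.

(c), (d) Let $(u_j)$ be dense in $[0,\infty)$, and put

$$k(t)=\operatorname{Cov}\Big(h(t),\sum_j2^{-j}h(u_j)\Big).$$

This function is continuous and strictly positive, and $M(k)=0$. By the Cameron–Martin theorem, $h+\lambda k$ and $h$ have equivalent laws for every real $\lambda$.

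Let $X^\lambda$ be the solution driven by $h+\lambda k$. By Fubini's theorem it suffices to show that, almost surely, $X^\lambda(t)\to0$ for all $\lambda$ in some nonempty open set.

Choose $\rho>0$ so that the hypothesis on $r$ holds within distance $2\rho$ of $0$. Almost surely, for each $\lambda_0\ge0$ and all sufficiently large $T$:

(I) if $\lambda\le\lambda_0$ and $X^\lambda(T)<\rho$, then $\limsup X^\lambda\le0$;

(II) if $\lambda\ge-\lambda_0$ and $X^\lambda(T)>\rho/2$, then $\liminf X^\lambda\ge0$.

For (I), apply (4.1) with $g=\min_{[\rho,2\rho]}r-h-\lambda_0k$. It shows that $X^\lambda$ cannot cross $[\rho,2\rho]$ upwards after time $T$, and Theorem 4.1 gives the claim. In case (c), the same argument on $[-2\rho,-\rho]$ gives (II).

In case (d), $J(\mu)<\infty$ and (3.3) show that $\int_1^\infty z^{\mu-1}h(z)\,dz$ converges in $L^2$ and almost surely. Consequently $\int_1^\infty z^{\mu-1}k(z)\,dz$ converges too. For large $T$ we thus have

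$$\int_u^wz^{\mu-1}(h-\lambda_0k)\,dz>-\rho/2,\qquad T\le u\le w .$$

While $0\le X^\lambda\le\rho/2$, we have $(z^\mu X^\lambda)'\ge z^{\mu-1}(h-\lambda_0k)$. So $X^\lambda$ cannot pass from $\rho/2$ to $0$ after time $T$. This proves (II).

For fixed $T$, the value $X^\lambda(T)$ is continuous in $\lambda$. It tends to $\pm\infty$ as $\lambda\to\pm\infty$, because $k>0$. By (I) and (II) with $\lambda_0=0$, the sets

$$\{\lambda:\limsup X^\lambda\le0\},\qquad\{\lambda:\liminf X^\lambda\ge0\}$$

have nonempty interiors. By (I) and (II) with arbitrary $\lambda_0$, these interiors cover $\mathbb R$. Since $\mathbb R$ is connected, they intersect. ∎

**Remark 6.1.** Reflection gives the analogues of (b) and (d) for roots approached from the left.

The integral $\int_1^\infty u^{\mu-1}(u+w)^{\mu-1}du$ is infinite for $\mu\ge1/2$ and of order $(1+w)^{2\mu-1}$ for $0<\mu<1/2$. Suppose then, under A 1 and (6.1), that $r$ is locally Lipschitz and $r(x)=\mu|x-\theta|$ near $\theta$, with $\mu>0$. The root $\theta$ is a limit with positive probability if and only if

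$$\mu<\tfrac12\quad\text{and}\quad\int_1^\infty t^{2\mu-1}C(t)\,dt<\infty .$$

For integrable $C$ this is the threshold $1/2$ that Pemantle [15] found for urns. If $C(t)$ is of order $t^{-\alpha}$ with $0<\alpha<1$, the threshold is $\alpha/2$.
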